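# The price of strong convergence in splitting methods for sums of monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a splitting method must give up in order to converge in norm in an infinite-dimensional Hilbert space. First, we construct one smooth convex problem on which norm convergence fails for every finite-memory method with constant scalar coefficients that is consistent on the real line. Second, we show that no deterministic or randomized oracle algorithm is both Fejér monotone and norm convergent to a solution on all smooth convex problems, or on all two-set feasibility problems. This remains true if the Fejér inequality is relaxed by a prescribed factor tending to one. Third, we show that any fixed factor $1+\varepsilon$ suffices: every Fejér monotone iteration can be made norm convergent, without further operator evaluations, while its Fejér inequality is kept between any two times up to this factor. For the sum of a maximal monotone, a monotone Lipschitz and a cocoercive operator, this gives a method that converges strongly whenever a solution exists, and linearly under metric subregularity.

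**Keywords:** Monotone operators, Splitting methods, Strong convergence, Fejér monotonicity, Hybrid methods.

**AMS Classification:** 47H05, 47J25, 65K15, 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space. We study the inclusion

$$\text{find } x\in H \text{ with } 0\in(A+B+C)x, \tag{1.1}$$

where $A$ is maximal monotone, $B$ is monotone and Lipschitz, and $C$ is cocoercive. Its solution set is denoted by $\Omega$. When one operator is the gradient of a smooth convex function $f$ and the others vanish, (1.1) is the problem of minimizing $f$. We also consider the related problem of finding a common point of two closed convex sets.

Splitting methods for (1.1) and its special cases include those of Tseng [21], Davis and Yin [8], Briceño-Arias and Davis [6], and Yu, Zong and Tang [22]. In general they guarantee weak convergence only. Norm convergence has been disproved for several particular methods: the Krasnosel'skii iteration [9], the gradient flow [1], the proximal point algorithm [10], alternating projections [13] and the Douglas–Rachford algorithm [7]. Recent counterexamples concern Douglas–Rachford on feasibility problems [17] and Cesàro means [4, 5].

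Strong convergence is usually enforced by Halpern's anchoring [11] or by hybrid and shrinking projections [3, 12, 19, 20]. Yuying, Plubtieng and Inchan [23] proposed inertial methods of the latter kind for (1.1). These modifications give up two features of the basic schemes. Their coefficients are no longer constant, and they no longer guarantee the Fejér inequality

$$\|x_{n+1}-p\|\le\|x_n-p\|\qquad(p\in\Omega),$$

which is the usual route from an error bound to linear convergence. For example, Halpern's iteration for the zero map is $x_{n+1}=\alpha_nx_0$ with $\sum\alpha_n=\infty$, so it is not linearly convergent for $x_0\ne0$.

A counterexample for one algorithm does not show that these losses are necessary. We address that question with three results.

1. **Constant coefficients must be given up** (Theorem 3.4 and Corollary 3.5). Consider the finite-memory methods with constant scalar coefficients whose evaluation points converge, on the real line and from every initial state, to a common solution. All of them fail to converge in norm on one smooth convex problem, whatever inertia, reflection or lifting they use.

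2. **The Fejér inequality must be given up** (Theorem 4.2). No algorithm that accesses a smooth convex function through values, gradients and resolvents can always be Fejér monotone and always converge in norm to a minimizer. The algorithm may be nonlinear, adaptive and randomized, with unlimited memory. The same holds for projection algorithms, and when the inequality is relaxed by prescribed errors tending to zero.

3. **A fixed factor $1+\varepsilon$ is enough** (Theorems 5.2 and 6.1). We give a weak-to-strong modification that keeps the Fejér inequality, including its descent term, up to this factor. Unlike a hybrid projection method, it does not identify its limit as the solution nearest to $x_0$.

The use of a slowly turning curve on the unit sphere goes back to [1, 9, 13], and cones generated by such a curve appear in [13]. The state-space description in Section 3 follows [14, 18]. Inequality (3.3) is analogous to the weak Poincaré inequalities of [16]. Section 4 uses the resisting-oracle idea of [15].

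## 2 Preliminaries

We write $J_r^A=(I+rA)^{-1}$, and $P_K$ for the projection onto a closed convex set $K$. Weak convergence is denoted by $\rightharpoonup$.

**Lemma 2.1** [2].

(i) *If $K$ is a nonempty closed convex cone, then $\langle x-P_Kx,P_Kx\rangle=0$ and $\langle x-P_Kx,y\rangle\le0$ for $y\in K$. The convex function $\frac12\operatorname{dist}(\cdot,K)^2$ has the nonexpansive gradient $I-P_K$.*

(ii) *Let $g:H\to\mathbb R$ be convex and continuous. Its Moreau envelope $f(x)=\min_p\{g(p)+\frac12\|x-p\|^2\}$ is convex and has the same minimizers as $g$. Moreover, $\nabla f=I-J_1^{\partial g}$ is nonexpansive, and $J_r^{\nabla f}=(I+rJ_{1+r}^{\partial g})/(1+r)$.*

Both impossibility theorems use the following cones. Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. Define a curve of unit speed on the unit sphere by

$$\gamma(t+k\pi/2)=\cos t\,\mathbf e_k+\sin t\,\mathbf e_{k+1}\qquad(0\le t\le\pi/2,\ k\ge0).$$

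For $j\ge0$ put

$$\delta_j=\frac1{100(j+1)},\qquad \gamma_j=\gamma\Big(\sum_{i<j}\delta_i\Big).$$

Then $\sum\delta_j=\infty$ and $\sum\delta_j^2\le2\cdot10^{-4}$. Let $K_j$ be the closed convex cone generated by $\{\gamma_i:i\ge j\}$. Write $P_j=P_{K_j}$ and $d_j=\operatorname{dist}(\cdot,K_j)$.

**Lemma 2.2.** *The cones $K_j$ decrease, $\bigcap_jK_j=\{0\}$, and*

$$d_{j+1}(x)\le d_j(x)+\delta_j\|x\|\qquad(x\in\ell^2). \tag{2.1}$$

*Proof.* Since $\sum\delta_j=\infty$, each fixed coordinate vanishes on $K_j$ for large $j$. Hence the intersection is $\{0\}$.

Let $v=\lambda\gamma_j+w$ with $\lambda\ge0$ and $w\in K_{j+1}$. All coordinates are nonnegative, so $\lambda\le\|v\|$. Replacing $\gamma_j$ by $\gamma_{j+1}$ gives $d_{j+1}(v)\le\delta_j\|v\|$. By continuity this holds on all of $K_j$. Taking $v=P_jx$ proves (2.1). $\square$

## 3 Stationary Splitting Methods

In this section we show that methods with constant coefficients cannot guarantee strong convergence. The number of operators is arbitrary.

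**Definition 3.1.** A *stationary splitting method* for $0\in A_1x+\dots+A_mx$ is an iteration on states $\zeta_n\in H^d$ of the form

$$y_n=\mathsf G\zeta_n-\mathsf Su_n,\qquad u_n^i\in A_{\iota(i)}y_n^i\quad(1\le i\le q),\qquad \zeta_{n+1}=\mathsf E\zeta_n-\mathsf Fu_n.$$

Here $y_n,u_n\in H^q$, the labels $\iota(i)$ are fixed, and $\mathsf E,\mathsf F,\mathsf G,\mathsf S$ are fixed real matrices. The matrix $\mathsf S$ is lower triangular with nonnegative diagonal.

The pairs $(y_n^i,u_n^i)$ are computed in order, by a forward step if $\mathsf S_{ii}=0$ and by a resolvent otherwise. The definition covers every iteration built from a fixed finite number of forward steps, resolvents and linear combinations with constant scalar coefficients. In particular, it covers the constant-parameter forms of [6, 8, 21, 22] and their inertial variants.

Fix one of the $m$ positions, and let $\mathcal I$ be the set of indices $i$ with that label. To *apply the method to $F$* means to put $F$ in that position and zero in the others.

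We call the method *consistent* if, for some $\mu_0>0$, the following holds in $H=\mathbb R$. Whenever it is applied to a nondecreasing $\mu_0$-Lipschitz function having a zero, from any initial state, the evaluation points $y_n^1,\dots,y_n^q$ converge to a common zero.

**Lemma 3.2.** *For a consistent method there are $h\in\mathbb R^q$, $\Lambda\ge\sum_l|h_l|$ and $\vartheta\in(0,1)$ such that every run from $\zeta_0=0$ satisfies*

$$\Big\|y_n^i+\sum_{k<n}\sum_lh_lu_k^l\Big\|\le\Lambda U_n,\qquad U_n:=\sum_{k\le n}\vartheta^{n-k}\max_l\|u_k^l\|. \tag{3.1}$$

*Moreover, $\sigma:=\sum_{i\in\mathcal I}h_i>0$.*

*Proof.* Consistency for $F=0$ shows that $\mathsf G\mathsf E^n$ converges to a matrix with equal rows. Its entries satisfy a linear recurrence, so the convergence is geometric. Thus $\mathsf G\mathsf E^n\mathsf F$ converges geometrically to a matrix whose rows all equal some $h^{T}$. Now (3.1) follows from

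$$y_n=-\mathsf Su_n-\sum_{k<n}\mathsf G\mathsf E^{n-1-k}\mathsf Fu_k.$$

Suppose that $\sigma\le0$. Apply the method to $F(t)=\mu\max\{-1,t-2\}$ with $\mu>0$ small. By (3.1), the inputs $u_n^i=-\mu$ for $i\in\mathcal I$ give

$$y_n^i\le\mu\sigma n+\frac{\Lambda\mu}{1-\vartheta}\le1.$$

Since $F=-\mu$ on $(-\infty,1]$, these are the inputs of the actual run. That run does not approach the only zero $t=2$, a contradiction. $\square$

Define a function on $\ell^2$ by

$$f(x)=\frac12\sum_{j\ge0}\omega_jd_j(x)^2,\qquad\omega_j=2^{-j-1}.$$

By Lemmas 2.1 and 2.2, $f$ is convex and its only minimizer is $0$. Its gradient $\sum_j\omega_j(I-P_j)$ is nonexpansive and positively homogeneous, and

$$\langle\nabla f(x),x\rangle=2f(x)\ge\|\nabla f(x)\|^2. \tag{3.2}$$

**Lemma 3.3.** *Let $0<\tau\le1$ and $a_0=\gamma_0$. Suppose that, for all $n$,*

$$\|a_n\|\le1,\qquad f(a_{n+1})\le f(a_n)-\tau\|\nabla f(a_n)\|^2.$$

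*Then $\tau\sum_nf(a_n)\le1/70$.*

*Proof.* For $i\le j$ we have $P_jx\in K_i$, so $\langle x-P_ix,x-P_jx\rangle\ge d_i(x)^2\ge0$. Hence

$$\|\nabla f(x)\|^2\ge\sum_j\omega_j^2d_j(x)^2.$$

Let $\|x\|\le1$ and $J\ge0$. By (2.1), $d_{J+i}(x)^2\le2d_J(x)^2+2i^2\delta_J^2$. Since $\sum_{i\ge1}i^22^{-i}=6$, we obtain

$$\begin{aligned}2f(x)&\le\sum_{j\le J}\omega_jd_j(x)^2+2\omega_Jd_J(x)^2+12\omega_J\delta_J^2\\&\le\frac3{\omega_J}\|\nabla f(x)\|^2+12\omega_J\delta_J^2.\end{aligned} \tag{3.3}$$

Put $s_n=8+\tau n$, and choose $J=J(n)$ with $4/\omega_J\le s_n<8/\omega_J$. The descent assumption and (3.3) give

$$\begin{aligned}s_{n+1}f(a_{n+1})&\le s_nf(a_n)+\tau f(a_n)-\tau s_n\|\nabla f(a_n)\|^2\\&\le s_nf(a_n)-\tau f(a_n)+12\tau\omega_J\delta_J^2.\end{aligned}$$

Each value of $J$ occurs at most $5/(\tau\omega_J)$ times. Also $d_j(\gamma_0)\le j\delta_0$, so $f(a_0)\le\frac32\delta_0^2$. Summation yields

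$$\tau\sum_nf(a_n)\le12\delta_0^2+60\sum_J\delta_J^2\le0.0132<\frac1{70}.\qquad\square$$

**Theorem 3.4.** *Apply a consistent stationary splitting method to $F(x)=\mu\nabla f(x+\gamma_0)$, starting from $\zeta_0=0$. If $\mu>0$ is sufficiently small, then each sequence $\{y_n^i\}_n$ converges weakly to the unique zero $-\gamma_0$, and*

$$\liminf_{n\to\infty}\|y_n^i+\gamma_0\|\ge\frac9{10}.$$

*Proof.* All implied constants depend only on the method. Put

$$a_n=\gamma_0-\sum_{k<n}\sum_lh_lu_k^l,\qquad g_n=\nabla f(a_n),\qquad v_n^i=y_n^i+\gamma_0.$$

By (3.1), both $\|v_n^i-a_n\|$ and $\|a_{n+1}-a_n\|$ are at most $\Lambda U_n$. In particular $\|u_n^i\|\le\mu\|g_n\|+\mu\Lambda U_n$. With $U_{-1}=0$, this gives

$$(1-\mu\Lambda)U_n\le\vartheta U_{n-1}+\mu\|g_n\|.$$

Let $\Theta=2/(1-\vartheta)$. We claim that $U_n\le\Theta\mu\|g_n\|$ when $\mu$ is small. This is clear for $n=0$. If it holds for $n-1$, then $\|g_n\|\ge(1-\Lambda\Theta\mu)\|g_{n-1}\|$, and therefore

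$$U_n\le\frac1{1-\mu\Lambda}\Big(\frac{\vartheta\Theta}{1-\Lambda\Theta\mu}+1\Big)\mu\|g_n\|.$$

Since $\vartheta\Theta+1<\Theta$, the claim follows for all small $\mu$, uniformly in $n$.

Consequently,

$$\|v_n^i-a_n\|=O(\mu)\|g_n\|,\qquad\|a_{n+1}-a_n+\sigma\mu g_n\|=O(\mu^2)\|g_n\|. \tag{3.4}$$

Put $\tau=\sigma\mu/2$. Because $\nabla f$ is nonexpansive, (3.4) gives $f(a_{n+1})\le f(a_n)-\tau\|g_n\|^2$ for small $\mu$.

Next, (3.2) and (3.4) give

$$\langle\nabla f(v_n^i),a_n\rangle=2f(v_n^i)+\langle\nabla f(v_n^i),a_n-v_n^i\rangle=(2+O(\mu))f(a_n).$$

We expand the square in $a_{n+1}=a_n-\mu\sum_{i\in\mathcal I}h_i\nabla f(v_n^i)$ and find

$$\|a_{n+1}\|^2=\|a_n\|^2-\big(4\sigma\mu+O(\mu^2)\big)f(a_n).$$

Thus, for small $\mu$,

$$\|a_n\|^2-10\tau f(a_n)\le\|a_{n+1}\|^2\le\|a_n\|^2.$$

Lemma 3.3 now applies. It shows that $\|a_n\|^2\ge6/7$ for all $n$ and that $f(a_n)\to0$. Since $f$ is weakly lower semicontinuous and vanishes only at $0$, we get $a_n\rightharpoonup0$. Finally, $\|v_n^i-a_n\|\to0$ by (3.2) and (3.4). $\square$

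**Corollary 3.5.** *There is a convex function $\Phi$ on a separable Hilbert space, with a nonexpansive gradient and a unique minimizer, that has the following property. When any consistent stationary splitting method is applied to $\nabla\Phi$ from the zero state, none of its sequences of evaluation points converges in norm.*

*Proof.* On $\bigoplus_{k\ge1}\ell^2$, let

$$\Phi(x)=\sum_{k\ge1}2^{-k}f(x^k+2^{-k}\gamma_0).$$

The method acts separately on the blocks. By homogeneity, its run in block $k$ is $2^{-k}$ times the run of Theorem 3.4 with $\mu=2^{-k}$. It suffices to take $k$ large. $\square$

## 4 Fejér Monotone Methods

In this section we allow the update rule to have any form. Let $H$ be separable and infinite-dimensional. We consider two classes of problems.

**(P1)** A convex function $f$ has a nonexpansive gradient, and $\Omega=\operatorname{argmin}f\ne\emptyset$. An oracle call returns $f(q)$, $\nabla f(q)$ or $J_r^{\nabla f}q$, for any chosen $q\in H$ and $r>0$.

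**(P2)** A closed hyperplane $V$ through the origin is fixed and known. A closed convex set $U$ satisfies $\Omega=U\cap V\ne\emptyset$. An oracle call returns $P_Uq$.

An *algorithm* produces iterates $x_0,x_1,\dots$ and makes finitely many oracle calls before each of them. Every query and iterate is a function of the earlier answers and of a random seed. For each problem, these are assumed to be measurable in the seed.

We consider two properties. Each is required to hold almost surely on every problem of the class.

**(F)** For a fixed sequence $0\le\varepsilon_k\to0$, independent of the problem,

$$\|x_n-p\|\le(1+\varepsilon_k)\|x_k-p\|+\varepsilon_k\qquad(n\ge k,\ p\in\Omega).$$

**(R)** Whenever $\Omega$ contains a ray $p+[0,\infty)d$, we have $\langle x_{n+1}-x_n,d\rangle\ge0$ for all $n$.

Fejér monotonicity is (F) with $\varepsilon_k=0$. Property (R) will cover inertial methods and averages that need not be Fejér monotone.

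We encode both classes by convex continuous functions $g$ on $X=\ell^2\times\mathbb R$ with $\min g=0$. For (P1), take $H=X$ and let $f$ be the Moreau envelope of $g$. For (P2), take $H=X\times\mathbb R$, $V=X\times\{0\}$ and $U=\operatorname{epi}g$.

Each answer is then determined by the query, by the *contact point*

$$p=\operatorname*{argmin}_{p'\in X}\big\{\|p'-q\|^2+\varphi(g(p'))\big\}, \tag{4.1}$$

and by $g(p)$. For (P1), Lemma 2.1(ii) gives $\varphi(t)=2t$ or $\varphi(t)=2(1+r)t$. For a query $(q,s)$ in (P2), we have $\varphi(t)=(t-s)_+^2$. In all cases $\varphi$ is convex and nondecreasing. Hence replacing $g$ by another such function $\tilde g$ leaves the answer unchanged if either

**(L1)** $\tilde g\ge g$ and $\tilde g(p)=g(p)$, or

**(L2)** $\tilde g=g$ in a neighbourhood of $p$.

For an irrational $\xi\in(0,1)$, let $I_i$ be the closed dyadic interval of length $2^{-i}$ containing $\xi$. For an integer $N\ge1$ and rational numbers $0\le\lambda_j\le2^{-j}$, put

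$$g(v,w)=\max\Big\{\sup_{j\ge1}\lambda_jd_j(\gamma_0+v/N),\ \sup_{i\ge0}2^{-i}\operatorname{dist}(w,I_i)\Big\}. \tag{4.2}$$

The second coordinate prevents the oracle from ever certifying an exact solution.

**Lemma 4.1.** *For every algorithm there is an irrational $\xi\in(0,1)$ such that, on each function (4.2) with this $\xi$, almost surely every contact point $p$ satisfies $g(p)>0$.*

*Proof.* Let $\mathcal G$ consist of the functions obtained by keeping finitely many terms in (4.2), over all choices of the parameters. This family is countable. The $w$-coordinates of the queries made on members of $\mathcal G$ therefore form a countable family of random variables. Choose an irrational $\xi\in(0,1)$ that is an atom of none of them. Almost surely, none of them equals $\xi$.

Fix such a seed, and suppose that the run on $g$ has a first contact point $p$ with $g(p)=0$. Then $p=(v,\xi)$ for some $v$. The terms in (4.2) tend to zero uniformly on bounded sets. So some $\tilde g\in\mathcal G$ agrees with $g$ near all the earlier contact points, at which $g$ is positive. By (L2), the present query is also made in the run on $\tilde g$. Its $w$-coordinate is thus different from $\xi$.

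Since $\xi$ is interior to every $I_i$, we have $g(v,\xi+t)=o(|t|)$ as $t\to0$. Moving the second coordinate of $p$ towards that of the query therefore decreases the objective in (4.1). This is a contradiction. $\square$

**Theorem 4.2.** *Let an algorithm for (P1), or for (P2), satisfy (F) or (R). Then on some problem of that class its iterates fail, with positive probability, to converge in norm to a solution.*

*Proof.* Suppose that, on every problem, the iterates converge almost surely in norm to a solution. Take $\xi$ from Lemma 4.1, and put $\eta_j=\delta_j^2$. In case (R), put $\varepsilon_k=0$.

Write iterates as $x=(v,x')$, where $v\in\ell^2$ and $x'$ contains the remaining one or two coordinates. Put $\xi'=\xi$ for (P1) and $\xi'=(\xi,0)$ for (P2), and write $\hat v=\gamma_0+v/N$.

Let $g_j$ be the function (4.2) in which only $\lambda_1,\dots,\lambda_j$ are nonzero. All its solutions have $x'=\xi'$. For $j\ge1$ its solution set is

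$$\Omega_j=\{(v,\xi'):\hat v\in K_j\}.$$

*Choice of the parameters.* We choose times $n_0<n_1<\cdots$ with $\varepsilon_{n_j}\le\eta_j$ such that, with probability at least $1-\eta_j$, the run on $g_j$ satisfies

$$d_j(\hat v_{n_j})\le\eta_j,\qquad\|x'_{n_j}-\xi'\|\le\eta_j. \tag{4.3}$$

For $j\ge1$ this is possible by the assumed convergence. The function $g_0$ does not depend on $N$. For $j=0$ we can therefore choose $n_0$ first, and then take $N$ so large that the event also includes $\|\hat v_{n_0}-\gamma_0\|\le\eta_0$.

Having chosen $n_j$, choose a rational $\lambda_{j+1}\in(0,\lambda_j/2]$, where $\lambda_0=1$. By Lemma 4.1 we can take it so small that, with probability at least $1-\eta_j$,

$$\lambda_{j+1}(1+\|p\|)\le g_j(p) \tag{4.4}$$

for all contact points $p$ used to compute $x_0,\dots,x_{n_j}$ on $g_j$.

Let $g$ be the function (4.2) with all these parameters. Its unique solution has $\hat v=0$. With probability at least $1-2\sum\eta_j>0$, all the selected events occur, and we work on this event.

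Since $d_i(\hat v)\le1+\|v\|$, (4.4) and (L1) show that the runs on $g_j,g_{j+1},\dots$ and on $g$ agree up to time $n_j$. Let $u_j$ be their common value of $\hat v_{n_j}$.

*The norm of $u_j$ barely decreases.* Write $P=P_{j+1}$. We claim that

$$\|u_{j+1}\|\ge2\|Pu_j\|-(1+\eta_j)\|u_j\|-3\eta_j. \tag{4.5}$$

In case (F), apply that property on $g_{j+1}$, between the times $n_j$ and $n_{j+1}$, to the solution with $\hat v=2Pu_j$. By Lemma 2.1(i), $\|u_j-2Pu_j\|=\|u_j\|$. Dividing by $N\ge1$ gives

$$\|u_{j+1}-2Pu_j\|\le(1+\eta_j)(\|u_j\|+\eta_j)+\eta_j,$$

which implies (4.5).

In case (R), the set $\Omega_{j+1}$ contains a ray with direction $(Pu_j,0)$. Hence

$$\langle u_{j+1},Pu_j\rangle\ge\langle u_j,Pu_j\rangle=\|Pu_j\|^2.$$

So $\|u_{j+1}\|\ge\|Pu_j\|\ge2\|Pu_j\|-\|u_j\|$, and (4.5) holds again.

Now suppose that $\|u_j\|\ge1/2$. By (2.1) and (4.3), $d_{j+1}(u_j)\le2\delta_j\|u_j\|$. Therefore $\|Pu_j\|\ge(1-4\delta_j^2)\|u_j\|$, and (4.5) gives

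$$\|u_{j+1}\|\ge(1-15\delta_j^2)\|u_j\|.$$

Since $\|u_0\|\ge1-\delta_0^2$, induction shows that

$$\|u_j\|\ge1-16\sum_i\delta_i^2>\frac12\qquad\text{for all }j.$$

On an event of positive probability, the run on $g$ thus does not converge to the solution. This contradicts our assumption. $\square$

## 5 Methods with Renewable Anchors

In this section we show that the obstruction disappears when the factor in (F) is any fixed number larger than one.

Let $H$ be any real Hilbert space, and let $\Omega\subset H$ be nonempty. Suppose that a base method, given $x_n$, returns a point $z_n$ such that, for some $D_n\ge0$,

$$\|z_n-p\|^2\le\|x_n-p\|^2-D_n\qquad(p\in\Omega). \tag{5.1}$$

For each spatial scale we leave a small mass at an earlier iterate, called an anchor. When the iteration reaches a new record distance from that anchor, part of the mass is released and averaged with the current point. An empty anchor is renewed at the new iterate.

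**Algorithm 5.1: Renewable anchor algorithm (RA Algorithm)**

**Initialization:** Choose $x_0\in H$ and $\varepsilon\in(0,1]$. Put $m=\varepsilon/20$. For $s=1,2,\dots$, put $m_s=2^{-s}m$ and $\rho_s=2^{-s}$. Give anchor $s$ the position, radius and mass

$$(a_s,\ell_s,b_s)=(x_0,\rho_s,m_s).$$

**Iterative step:** Obtain $z_n$ from the base method, and compute

$$\begin{cases}e_s=(\|z_n-a_s\|-\ell_s)_+,\\[2pt] t_s=\min\Big\{b_s,\dfrac{2m_se_s}{\ell_s+e_s}\Big\},\\[6pt] M=1-\sum_sb_s,\qquad T=\sum_st_s,\\[2pt] x_{n+1}=\dfrac{Mz_n+\sum_st_sa_s}{M+T}.\end{cases} \tag{5.2}$$

If $t_s=b_s$, *renew* anchor $s$ by replacing its triple with $(x_{n+1},\rho_s,m_s)$. Otherwise replace the triple with

$$\big(a_s,\ \max\{\ell_s+e_s,\|x_{n+1}-a_s\|\},\ b_s-t_s\big).$$

We add an index $n$ to these quantities when needed. At every step,

$$\|x_n-a_s\|\le\ell_s,\qquad\ell_s\ge\rho_s,\qquad1-m\le M\le M+T\le1.$$

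If $t_s>0$, then $\|z_n-a_s\|=\ell_s+e_s$. Conservation of mass gives

$$M_{n+1}+\sum_{s\text{ renewed in step }n}m_s=M_n+T_n. \tag{5.3}$$

Fix a time $k$. Call an anchor *old* at step $n\ge k$ if it was not renewed in steps $k,\dots,n-1$, and *new* otherwise. Put

$$\pi_n=\frac1{M_n+T_n}\sum_{s\text{ old}}t_{s,n}(a_{s,n}-z_n),\qquad\eta=\frac{2m}{1-m}<\frac16.$$

Each new anchor lies at one of $x_{k+1},\dots,x_n$. Therefore

$$x_{n+1}-\pi_n\in\operatorname{conv}\{z_n,x_{k+1},\dots,x_n\}. \tag{5.4}$$

**Lemma 5.1.** *For all $N\ge k$,*

$$\sum_{n=k}^N\|\pi_n\|\le\eta\max_{k\le n\le N}\|z_n-x_k\|. \tag{5.5}$$

*Moreover, $\ell_{s,n}\le3\rho_s$ for all $s$ and $n$.*

*Proof.* By (5.2), $t_s\|a_s-z_n\|\le2m_se_s$. Fix $s$, and let $n'\in[k,N]$ be the last step, if there is one, at which anchor $s$ is old and $e_s>0$. Until renewal, its radius grows by at least $e_s$ in each step. Hence

$$\begin{aligned}\sum_{n=k}^{n'}e_{s,n}&\le\ell_{s,n'}+e_{s,n'}-\ell_{s,k}\\&\le\|z_{n'}-a_{s,k}\|-\|x_k-a_{s,k}\|\le\|z_{n'}-x_k\|.\end{aligned}$$

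Multiplying by $2m_s/(1-m)$ and summing over $s$ proves (5.5).

Now suppose that anchor $s$ has the triple $(x_k,\rho_s,m_s)$ at time $k$ and is not renewed in steps $k,\dots,N$. It then releases less than $m_s$ in these steps, so

$$\sum_{n=k}^N\frac{2e_{s,n}}{\ell_{s,n}+e_{s,n}}<1,\qquad\text{and hence}\qquad\sum_{n=k}^Ne_{s,n}\le\frac12\ell_{s,N+1}.$$

The points on the right of (5.4) lie within distance $\ell_{s,n}+e_{s,n}$ of $x_k$. Thus

$$\ell_{s,n+1}\le\ell_{s,n}+e_{s,n}+\|\pi_n\|.$$

Summing and using (5.5) gives $\ell_{s,N+1}\le\rho_s+(\frac12+\eta)\ell_{s,N+1}$. Since $\eta<1/6$, the radius is at most $3\rho_s$. $\square$

**Theorem 5.2.** *Assume (5.1), and let $\{x_n\}$ be generated by the RA Algorithm.*

(i) *The sequence converges in norm to some $x^*\in H$.*

(ii) *For all $N\ge k\ge0$ and $p\in\Omega$,*

$$\|x_N-p\|^2+\sum_{n=k}^{N-1}D_n\le(1+\varepsilon)\|x_k-p\|^2.$$

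(iii) *If $0<\lambda\le1$ and $D_n\ge\lambda\operatorname{dist}(x_n,\Omega)^2$ for all $n\ge k$, then*

$$\|x_N-x^*\|\le4\Big(1-\frac\lambda{1+\varepsilon}\Big)^{(N-k)/2}\operatorname{dist}(x_k,\Omega)\qquad(N\ge k).$$

*Proof.* (i) Fix $p\in\Omega$ and put

$$V_n=M_n\|x_n-p\|^2+\sum_sb_{s,n}\|a_{s,n}-p\|^2.$$

In the notation of step $n$, (5.3) gives

$$V_{n+1}=(M+T)\|x_{n+1}-p\|^2+\sum_s(b_s-t_s)\|a_s-p\|^2.$$

The variance identity for the convex combination (5.2) yields

$$\begin{aligned}(M+T)\|x_{n+1}-p\|^2\le{}&M\|z_n-p\|^2+\sum_st_s\|a_s-p\|^2\\&-\frac M{M+T}\sum_st_s\|z_n-a_s\|^2.\end{aligned}$$

Since $t_s>0$ implies $\|z_n-a_s\|\ge\rho_s$, we obtain from (5.1) that

$$V_{n+1}\le V_n-(1-m)\sum_st_{s,n}\rho_s^2.$$

Thus $\sum_nt_{s,n}<\infty$ for each $s$. Every renewal of anchor $s$ requires the release of mass $m_s$, so this anchor is renewed only finitely often. By Lemma 5.1, all sufficiently late iterates lie within $3\rho_s$ of its final position. As $\rho_s\to0$, the sequence is Cauchy.

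(ii) Fix $k$ and $p$. Put $d=\|x_k-p\|$ and $R_n=\max_{k\le i\le n}\|x_i-p\|$. By (5.1) and (5.4), $R_{n+1}\le R_n+\|\pi_n\|$. Then (5.5) gives $R_n\le d+\eta(R_n+d)$. With $\Gamma=(1+\eta)/(1-\eta)$, it follows that

$$R_n\le\Gamma d,\qquad\sum_{n\ge k}\|\pi_n\|\le\eta(\Gamma+1)d=(\Gamma-1)d. \tag{5.6}$$

Here $\Gamma=(1+m)/(1-3m)\le1+5m\le5/4$.

We now use an energy that omits the old anchors:

$$W_n=M_n\|x_n-p\|^2+\sum_{s\text{ new}}b_{s,n}\|a_{s,n}-p\|^2.$$

Then $W_k\le d^2$. By (5.3), again in the notation of step $n$,

$$W_{n+1}=(M+T)\|x_{n+1}-p\|^2+\sum_{s\text{ new}}(b_s-t_s)\|a_s-p\|^2.$$

Let $T_n^{\rm old}=\sum_{s\text{ old}}t_{s,n}$, so that $\sum_{n\ge k}T_n^{\rm old}\le m$. Convexity gives

$$(M+T)\|x_{n+1}-\pi_n-p\|^2\le(M+T_n^{\rm old})\|z_n-p\|^2+\sum_{s\text{ new}}t_s\|a_s-p\|^2.$$

The points $z_n$, $x_{n+1}$ and $x_{n+1}-\pi_n$ all lie within $\Gamma d$ of $p$. Hence

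$$W_{n+1}\le W_n-(1-m)D_n+\Gamma^2d^2T_n^{\rm old}+2\Gamma d\|\pi_n\|.$$

Summing and using (5.6), we get

$$\begin{aligned}(1-m)\Big(\|x_N-p\|^2+\sum_{n=k}^{N-1}D_n\Big)&\le\big(1+m\Gamma^2+2\Gamma(\Gamma-1)\big)d^2\\&\le(1+15m)d^2.\end{aligned}$$

Finally, $(1+15m)/(1-m)\le1+20m=1+\varepsilon$.

(iii) Put $\Delta_n=\operatorname{dist}(x_n,\Omega)$ and

$$S_i=\Delta_N^2+\lambda\sum_{n=i}^{N-1}\Delta_n^2\qquad(k\le i\le N).$$

By (ii), $S_i\le(1+\varepsilon)\Delta_i^2$. For $i<N$ this gives

$$S_{i+1}=S_i-\lambda\Delta_i^2\le\Big(1-\frac\lambda{1+\varepsilon}\Big)S_i.$$

Therefore $\Delta_N^2\le2(1-\lambda/(1+\varepsilon))^{N-k}\Delta_k^2$.

Part (ii) also gives $\|x^*-p\|\le\sqrt2\|x_N-p\|$ for every $p\in\Omega$. Hence $\|x_N-x^*\|\le(1+\sqrt2)\Delta_N$, and the assertion follows. $\square$

**Remark 5.3.** Each step is a finite computation. If $z_n=x_n$, nothing changes. If $\|z_n-x_n\|\ge9\rho_s$, then Lemma 5.1 gives $e_s\ge\ell_s$, so anchor $s$ is renewed. After a nonzero step, only the anchors with $s<\log_2(9/\|z_n-x_n\|)$ need to be stored individually. All the others lie at $x_{n+1}$, and their masses form a geometric series.

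## 6 Applications

We first return to (1.1), under the following conditions.

**(A1)** The operator $A$ is maximal monotone.

**(A2)** The operator $B:H\to H$ is monotone and $L$-Lipschitz.

**(A3)** The operator $C:H\to H$ satisfies $\langle Cx-Cy,x-y\rangle\ge c\|Cx-Cy\|^2$, where $c>0$.

**(A4)** The solution set $\Omega$ of (1.1) is nonempty.

Fix $r>0$ with $\kappa:=1-\frac r{2c}-L^2r^2>0$, and put $\beta=\frac1r+L+\frac1c$. As base method we take the forward-backward-half-forward step of [6], which also underlies [23]:

$$y_n=J_r^A(x_n-rBx_n-rCx_n),\qquad z_n=y_n-r(By_n-Bx_n). \tag{6.1}$$

**Theorem 6.1.** *Under (A1)–(A4), the RA Algorithm with base step (6.1) converges strongly to some $x^*\in\Omega$. For $N\ge k$ and $p\in\Omega$,*

$$\|x_N-p\|^2+\kappa\sum_{n=k}^{N-1}\|x_n-y_n\|^2\le(1+\varepsilon)\|x_k-p\|^2. \tag{6.2}$$

*In particular, for $N\ge1$,*

$$\min_{n<N}\operatorname{dist}\big(0,(A+B+C)y_n\big)\le\beta\sqrt{\frac{1+\varepsilon}{\kappa N}}\ \operatorname{dist}(x_0,\Omega).$$

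*Suppose also that, for some $\tau>0$, we have $\operatorname{dist}(y,\Omega)\le\tau\operatorname{dist}(0,(A+B+C)y)$ for all $y$ near $x^*$. Then*

$$\|x_n-x^*\|=O\Big(\Big(1-\frac{\kappa}{(1+\varepsilon)(1+\tau\beta)^2}\Big)^{n/2}\Big).$$

*Proof.* We recall the descent estimate from [6] and [23, Lemma 3.1]. Let $p\in\Omega$. We have $x_n-z_n-rCx_n\in r(A+B)y_n$ and $-Cp\in(A+B)p$. Monotonicity, (A3) and Young's inequality give

$$\langle x_n-z_n,y_n-p\rangle\ge r\langle Cx_n-Cp,y_n-p\rangle\ge-\frac r{4c}\|x_n-y_n\|^2.$$

Consequently,

$$\begin{aligned}\|z_n-p\|^2&=\|x_n-p\|^2-2\langle x_n-z_n,y_n-p\rangle+\|z_n-y_n\|^2-\|x_n-y_n\|^2\\&\le\|x_n-p\|^2-\kappa\|x_n-y_n\|^2.\end{aligned}$$

Theorem 5.2 yields (6.2) and a strong limit $x^*$. By (6.2), $x_n-y_n\to0$. Passing to the limit in (6.1) gives $x^*=J_r^A(x^*-rBx^*-rCx^*)$, so $x^*\in\Omega$.

The vector

$$r^{-1}(x_n-y_n)+(B+C)y_n-(B+C)x_n$$

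belongs to $(A+B+C)y_n$ and has norm at most $\beta\|x_n-y_n\|$. Together with (6.2), this proves the residual bound.

Under the last assumption, $\operatorname{dist}(x_n,\Omega)\le(1+\tau\beta)\|x_n-y_n\|$ for large $n$. Theorem 5.2(iii) then applies with $\lambda=\kappa/(1+\tau\beta)^2$. $\square$

The algorithm does not use $\tau$. By Theorem 4.2, no oracle algorithm that always converges strongly to a solution can satisfy the distance bound in (6.2) with $\varepsilon=0$, or with a prescribed sequence $\varepsilon_k\to0$. This is so already for $A=B=0$ and $C=\nabla f$.

We finish by applying Theorem 4.2 to familiar methods.

**Corollary 6.2.** *For each of the following sequences, there is a problem in the indicated class on which it fails to converge in norm to a solution. The same assertion holds for its Cesàro means.*

(i) *In class (P1), the sequence*

$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-r_n\nabla f(y_n),\qquad x_{-1}=x_0,$$

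*where $\alpha_n\ge0$, $r_n\ge0$ and $y_n$ are selected by any deterministic oracle algorithm.*

(ii) *In class (P2), the sequence $P_Vz_n$, where $\{z_n\}$ is produced by a deterministic algorithm whose increments are finite nonnegative combinations of vectors of the forms $P_Uy-y$ and $P_Vy-y$.*

*Proof.* Suppose that $p+[0,\infty)d\subset\Omega$. In (i), let $t\to\infty$ in $\langle\nabla f(y),y-p-td\rangle\ge0$. This gives $\langle\nabla f(y),d\rangle\le0$ for every $y$, and (R) follows by induction.

In (ii), the projection inequality gives $\langle P_Uy-y,d\rangle\ge0$ in the same way. Since $d\in V$, we also have $\langle P_Vy,d\rangle=\langle y,d\rangle$ for every $y$. So (R) holds again.

Cesàro means of a nondecreasing real sequence are nondecreasing, so averaging preserves (R). Theorem 4.2 applies in every case. $\square$

Part (i) includes the proximal point, extragradient, heavy ball and Nesterov methods, with any line search. Part (ii) includes alternating projections and the Douglas–Rachford algorithm, whose increment is $(P_Vz_n-z_n)+(P_Uy_n-y_n)$ with $y_n=2P_Vz_n-z_n$. Thus the failures of norm convergence found separately in [4, 5, 7, 10, 13, 17] are instances of one theorem, although the examples it provides are not explicit.

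## References

[1] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal., 28, 369–376 (1978).

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[3] H.H. Bauschke and P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res., 26, 248–264 (2001).

[4] H.H. Bauschke and Tran Thanh Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[5] H.H. Bauschke and Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).

[6] L.M. Briceño-Arias and D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, SIAM J. Optim., 28, 2839–2871 (2018).

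[7] M.N. Bùi and P.L. Combettes, The Douglas–Rachford algorithm converges only weakly, SIAM J. Control Optim., 58, 1118–1120 (2020).[8] D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal., 25, 829–858 (2017).

[9] A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math., 22, 81–86 (1975).

[10] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim., 29, 403–419 (1991).

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 73, 957–961 (1967).

[12] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[13] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal., 57, 35–61 (2004).

[14] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26, 57–95 (2016).

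[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] M. Röckner and F.-Y. Wang, Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups, J. Funct. Anal., 185, 564–603 (2001).

[17] *A convex feasibility problem for which Douglas–Rachford converges only weakly*, arXiv preprint (2026), authored or coauthored by Patrinos; cited from [5].

[18] E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program., 182, 233–273 (2020).

[19] M.V. Solodov and B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program., 87, 189–202 (2000).

[20] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl., 341, 276–286 (2008).

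[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim., 38, 431–446 (2000).

[22] H. Yu, C.X. Zong and Y.C. Tang, An outer reflected forward-backward splitting algorithm for solving monotone inclusions, arXiv preprint (2020).

[23] T. Yuying, S. Plubtieng and I. Inchan, Inertial hybrid and shrinking projection methods for sums of three monotone operators.
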